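\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pt}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\TV}{TV}

\title{Input-Changing Abstractions for Safety Verification of\\ Stable Single-Input Single-Output Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An order-reduction abstraction is driven by the same input as the system it replaces. Safety verification does not require this, because the input is quantified over. We ask how many states can be saved if the abstraction may use a different input. We answer the question for stable single-input single-output linear systems that start at rest and have inputs in $[-1,1]$. Under approximate bisimulation essentially nothing is saved: up to a sign, the impulse responses of two $\delta$-bisimilar systems are within $13\delta$ in weak $L^1$, whatever their dimensions. Mutual approximate simulation, which also transfers proofs of both safety and unsafety, behaves very differently. At any fixed precision, a typical damped string with $n$ modes has such an abstraction with $O(\log n)$ states, while $\Omega(n/\log n)$ states are needed with the same input. This exponential saving is the largest possible, up to a constant-factor loss of precision, when the impulse response is concentrated on a bounded range of time scales. Without that restriction the saving is unbounded.
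\end{abstract}

\section{Introduction}

The cost of reachability analysis grows quickly with the number of state variables, so a large linear system is often verified through a small one. Tran, Nguyen, Xiang and Johnson~\cite{tran} make this sound by means of \emph{output abstractions}. These are reduced-order systems whose output stays within $\delta$ of the original output under every admissible input. Once the specification is tightened or relaxed by $\delta$, a proof that the abstraction is safe or unsafe carries over to the original system.

The introduction of~\cite{tran} points out a difference between two traditions. Model reduction feeds the same input to both systems, whereas abstraction by simulation relations allows the input to change. That paper then keeps the input fixed. Its safety argument, however, uses only that each output trajectory of one system is close to \emph{some} output trajectory of the other. This raises a question.
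\begin{quote}
\emph{How many states does an abstraction waste by keeping the input of the original system?}
\end{quote}

We show that the answer depends on whether the two directions of matching must be carried by a single relation between states. If they must, as in bisimulation, changing the input is almost useless. If each direction has its own relation, the saving can be exponential and even unbounded.

\subsection{Related Work}

Reduced-order models with the same input were applied to reachability by Han and Krogh~\cite{han} and developed further in~\cite{tran}. Girard and Pappas introduced approximate simulation and bisimulation, and ordered the resulting metrics~\cite{gpmetrics}. For linear systems with bounded inputs, they bound the precision of a given projection by matrix inequalities and static games~\cite{gplinear}. One-directional approximate simulation has been extended to hybrid systems~\cite{gjp} and remains in use for hierarchical control~\cite{niu}. These works certify particular abstractions. We know of no earlier result that compares the least dimensions attainable under the different notions for linear systems with bounded inputs.

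The closest results concern exact equivalence. For finite transition systems, mutual simulation is coarser than bisimulation and can give smaller quotients~\cite{bustan}. For linear systems with unconstrained disturbances, van der Schaft showed that the two coincide~\cite{schaft}. Kanter showed that the $L^1$ norms of the linear combinations of translates of a function determine it up to sign and shift~\cite{kanter}. Both linear results suggest that changing the input should gain little. We prove a dimension-free version of this for bisimulation, and show that for mutual simulation it fails at every small positive precision.

Our proofs borrow several ideas. Theorem~\ref{thm:bisim} is a statement of stable phase retrieval, and it starts from the known link between that problem and almost disjoint functions~\cite{fopt}. Proposition~\ref{prop:log} uses a causal analogue of the correction theorems of harmonic analysis~\cite{kislyakov}. The covering step in Theorem~\ref{thm:converse} follows Bourgain's entropy argument for invariant approximation~\cite{bourgain}. The case studies use extremal aiming~\cite{krasovskii}, Maurey's sampling method~\cite{pisier}, random Fourier features~\cite{rahimi}, and the comparison between sums of independent and of disjointly supported random variables~\cite{johnson}.

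\paragraph*{Contributions and Organization.}
All results concern the class of systems fixed in Section~\ref{sec:prelim}: stable, single-input, single-output, started at rest, with inputs in $[-1,1]$. Abstractions are taken from the same class. Our contributions are:
\begin{enumerate}
\item[(a)] a proof that a $\delta$-bisimilar system is, up to a sign, already an output abstraction on any bounded horizon, with a logarithmic loss of precision that is nearly sharp (Section~\ref{sec:bisim});
\item[(b)] a conversion of any mutually similar system of dimension $k$ into an output abstraction, whose dimension is exponential in $k$ and quadratic in a ratio of time scales (Section~\ref{sec:converse});
\item[(c)] a family of systems for which the exponential is necessary (Section~\ref{sec:string}); and
\item[(d)] a family for which no bound in terms of $k$ alone exists (Section~\ref{sec:delay}).
\end{enumerate}
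Section~\ref{sec:conclusion} lists open questions. The longer proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

This section defines the systems and the three notions of abstraction that we compare.

\begin{definition}[System]
A \emph{system} $M=\langle A,B,C\rangle$ of dimension $n$ is given by
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\]
where $A\in\R^{n\times n}$ is Hurwitz and $u,y$ are scalar. An \emph{input} is a measurable function $u:[0,\infty)\to[-1,1]$. The \emph{impulse response} is $h(t)=Ce^{At}B$ for $t\ge0$, and the \emph{gain} is $\|h\|_1$.
\end{definition}

Impulse responses, inputs and outputs are zero at negative times. A second system is written $\hat M=\langle\hat A,\hat B,\hat C\rangle$, with signals $\hat x,\hat u,\hat y$ and impulse response $g$.

\begin{definition}[Output Abstraction~\cite{tran}]
$\hat M$ is an \emph{output abstraction} of $M$ with error $\delta$ if $|y(t)-\hat y(t)|\le\delta$ for all $t$ whenever $\hat u=u$. Equivalently, $\|h-g\|_1\le\delta$. It is an output abstraction \emph{on $[0,t_f]$} if this holds for $t\le t_f$, that is, if $\int_0^{t_f}|h-g|\le\delta$.
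\end{definition}

\begin{definition}[Approximate Simulation and Bisimulation~\cite{gpmetrics,gplinear}]
A set $\mathcal R$ of state pairs containing $(0,0)$ is a \emph{$\delta$-simulation of $M$ by $\hat M$} if for every $(x,\hat x)\in\mathcal R$:
\begin{enumerate}
\item $|Cx-\hat C\hat x|\le\delta$;
\item for every input $u$ there is an input $\hat u$ such that the pair of trajectories starting at $(x,\hat x)$ stays in $\mathcal R$.
\end{enumerate}
The systems are \emph{mutually $\delta$-similar} if each $\delta$-simulates the other. They are \emph{$\delta$-bisimilar} if one set $\mathcal R$ serves for both directions.
\end{definition}

If a causal rule $u\mapsto\hat u$ keeps $|y-\hat y|\le\delta$, the state pairs that it visits form a $\delta$-simulation. We construct all our simulations in this way. For a given $\delta$,
\[
\text{output abstraction}\ \Longrightarrow\ \text{bisimilar}\ \Longrightarrow\ \text{mutually similar}.
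\]

\begin{remark}
The weakest of these notions already gives the safety relation of~\cite{tran}. Let $S\subseteq\R$ be a safety specification, and let $M,\hat M$ be mutually $\delta$-similar. If the output reach set of $\hat M$ on $[0,t_f]$ is at distance more than $\delta$ from the complement of $S$, then $M$ is safe. If it contains a point at distance more than $\delta$ from $S$, then $M$ is unsafe. Each implication uses one of the two simulations.
\end{remark}

For a compactly supported finite signed measure $\mu$, with total variation norm $\|\mu\|$, we write
\[
h_\mu(t)=\int h(t+\tau)\,d\mu(\tau).
\]
The same notation is used for functions and measures on the circle $\T=\R/2\pi\Z$. The unit mass at $\tau$ is $\pt_\tau$, the Lebesgue measure of $E$ is $|E|$, and the average over an interval $I$ is $\avg_I$. Finally, $\kappa=\sqrt{2/\pi}$ is the mean absolute value of a standard normal variable.

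\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(a)] If $\hat M$ $\delta$-simulates $M$, then for every $\mu$ and every $T\in\R\cup\{\infty\}$,
\[
\int_{-\infty}^T|h_\mu|\le\int_{-\infty}^T|g_\mu|+\delta\|\mu\|.
\]
\item[(b)] If $M$ and $\hat M$ are $\delta$-bisimilar, then for every finitely supported $\mu$,
\[
\int_\R\big||h_\mu|-|g_\mu|\big|\le\delta\|\mu\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be finite. Whenever $|y-\hat y|\le\delta$ at all times,
\begin{equation}\label{eq:test}
\int_0^\infty\big(h_\mu(T-s)u(s)-g_\mu(T-s)\hat u(s)\big)\,ds=\int(y-\hat y)(T+\tau)\,d\mu(\tau)\le\delta\|\mu\|.
\end{equation}
For (a), take $u(s)=\sgn h_\mu(T-s)$. The case $T=\infty$ follows in the limit.

For (b), the functions $h_\mu(T-s)$ and $g_\mu(T-s)$ vanish for large $s$ and agree piecewise with entire functions. So $[0,\infty)$ splits into finitely many intervals, on each of which one of them dominates the other in absolute value. Go through these intervals in order. Where $h_\mu$ dominates, choose $u(s)=\sgn h_\mu(T-s)$ and let $\mathcal R$ supply $\hat u$. Elsewhere choose $\hat u(s)=-\sgn g_\mu(T-s)$ and let $\mathcal R$ supply $u$. The integrand on the left of~\eqref{eq:test} is then at least $\big||h_\mu|-|g_\mu|\big|(T-s)$. Now let $T\to\infty$.
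\end{proof}

For $\delta=0$, part (a) with $\mu=\pt_0$ shows that mutually similar systems have $|h|=|g|$, and so $h=\pm g$ by analyticity. The three notions can therefore differ in dimension only at positive precision.

\section{Output Abstractions from Approximate Bisimulation}\label{sec:bisim}

Replacing $B$ by $-B$ gives an exactly bisimilar system, since $u$ can be answered by $-u$. Our first result says that a bisimulation can do little else.

\begin{theorem}\label{thm:bisim}
Let $M$ and $\hat M$ be $\delta$-bisimilar, with $\delta>0$. There is a sign $\varsigma\in\{-1,1\}$ such that
\begin{equation}\label{eq:weak}
\big|\{t:\ |h(t)-\varsigma g(t)|>\lambda\}\big|\le\frac{13\,\delta}{\lambda}\qquad\text{for all }\lambda>0.
\end{equation}
Consequently, for all $K,t_f>0$,
\begin{equation}\label{eq:strong}
\int_0^{t_f}\min\big(|h-\varsigma g|,K\big)\,dt\le13\,\delta\Big(1+\log^+\frac{Kt_f}{13\,\delta}\Big).
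\end{equation}
In particular, if $|h|+|g|\le K$, then $\langle\hat A,\varsigma\hat B,\hat C\rangle$ is an output abstraction of $M$ on $[0,t_f]$, with error given by the right side of~\eqref{eq:strong}.
\end{theorem}

See Appendix~\ref{app:bisim} for the proof. Neither dimension enters the bound, and nothing is assumed about the shape of the relation $\mathcal R$. The logarithm in~\eqref{eq:strong} cannot be removed.

\begin{proposition}\label{prop:log}
For every integer $L\ge3$ there are two $\delta$-bisimilar systems with $\delta=O(L^{-1}\log L)$ and $|h|+|g|\le100^L$, such that $\int_0^1|h-\varsigma g|\ge1$ for both signs $\varsigma$.
\end{proposition}

This is proved in Appendix~\ref{app:log}. Here Theorem~\ref{thm:bisim} allows a loss of precision by a factor $O(L)$, and the actual loss is $\Omega(L/\log L)$. Thus~\eqref{eq:strong} is sharp up to an iterated logarithm.

\section{Output Abstractions from Mutual Simulation}\label{sec:converse}

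A mutually similar system need not be an output abstraction itself. Its existence still guarantees one of larger dimension.

\begin{theorem}\label{thm:converse}
Let $M$ have gain at most $2$ and be mutually $\delta$-similar to a system of dimension $k$, where $\delta\le1$. Let $0<\eps\le1$ and $0<a<b$ satisfy
\[
\int_0^a|h|+\int_b^\infty|h|\le\eps .
\]
Then $M$ has an output abstraction with error $4\delta+15\eps$ and dimension at most
\[
(b/a)^2\,(7/\eps)^{2k+6}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The bound on the gain is only a normalization. The ratio $b/a$ measures the range of time scales on which $M$ responds. It places no limit on the dimension of $M$ or on its frequencies of oscillation.

The next section shows that the dependence on $k$ must be exponential and that the dependence on $b/a$ cannot be dropped.

\section{Case Studies}\label{sec:cases}

\subsection{A Damped String: Exponential Savings}\label{sec:string}

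Consider a system with poles $-1\pm \mathrm{i}j$, $1\le j\le n$, as for a uniformly damped string, and with random residues:
\begin{equation}\label{eq:string}
h(t)=\kappa^{-1}e^{-t}f(t),\qquad f(t)=\frac1{\sqrt n}\sum_{j=1}^n(\xi_j\cos jt+\xi_j'\sin jt).
\end{equation}
Here the $\xi_j,\xi_j'$ are independent standard normal variables. We call this $2n$-dimensional system $M_{2n}$.

By Lemma~\ref{lem:test}(b), bisimilarity forces $|h_\mu|$ and $|g_\mu|$ to be close as functions of time. For simulation it is enough to compare their averages over short intervals.

\begin{lemma}\label{lem:aim}
Let $f,q$ be real trigonometric polynomials of degree at most $n$, where $n\ge2$, both bounded by $K\ge1$. Let $p$ be the least even integer with $p\ge\log n$, and let $0<\eta\le1/2$ and $0<\Delta\le\eta^2/(pK^2)$. Suppose that
\[
\avg_I|f_\mu|\le\avg_I|q_\mu|+\eta
\]
for every interval $I=[i\Delta,(i+1)\Delta]$, $i\in\Z$, and every measure $\mu$ on $\T$ with $\|\mu\|\le1$. Then a system with impulse response $e^{-t}q(t)$ simulates one with impulse response $e^{-t}f(t)$ with precision $37\eta$.
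\end{lemma}

For the string, these averages depend almost only on the power spectrum, which a few randomly chosen modes can imitate.

\begin{theorem}\label{thm:string}
There are absolute constants $c_0,c_1>0$ with the following property. Fix $0<\delta<1$. For all large $n$ there is a system $\hat M$ of dimension at most $c_1\delta^{-4}\log n$, not depending on the $\xi_j,\xi_j'$, such that with probability tending to $1$ as $n\to\infty$:
\begin{enumerate}
\item[(a)] the gain of $M_{2n}$ is within $\delta$ of $1$, and $M_{2n}$ is mutually $\delta$-similar to $\hat M$;
\item[(b)] no system of dimension at most $c_0n/\log n$ is an output abstraction of $M_{2n}$ with error $0.99$, or is $0.01$-bisimilar to $M_{2n}$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:aim} and Theorem~\ref{thm:string} are proved in Appendices~\ref{app:aim} and~\ref{app:string}.

\begin{corollary}
Fix $0<\delta\le0.2$. With probability tending to $1$, the least dimension of a system mutually $\delta$-similar to $M_{2n}$ lies between $(\log n)/14$ and $c_1\delta^{-4}\log n$.
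\end{corollary}

\begin{proof}
Only the lower bound is left. By estimate~\eqref{eq:lawf} of the appendix with $\mu=\pt_0$, Theorem~\ref{thm:converse} applies with $\eps=0.01$, $a=10^{-3}$ and $b=10$. A mutually $\delta$-similar system of dimension $k$ thus yields an output abstraction with error $0.95$ and dimension at most $10^8\cdot700^{2k+6}$. This must exceed $c_0n/\log n$, and $2\log700<14$.
\end{proof}

\begin{remark}
The zero system is an output abstraction with error equal to the gain. So part (b) says that, with the same input, no reduction method does noticeably better with $c_0n/\log n$ states than with none. The system $\hat M$ keeps $O(\log n)$ of the modes and gives them equal amplitudes.
\end{remark}

\subsection{Modulated Delays: Unbounded Savings}\label{sec:delay}

The second example rests on a shift of time scales. Suppose for a moment that a system had $m$ separate inputs, each passing through a delay, with each delay much shorter than the previous one. Let the output be the average of the $m$ channels. With the same input, a delay needs many states. But a first-order lag on the time scale of channel $j+1$ can track the \emph{output} of channel $j$. Only the two end channels are then unmatched, at a cost of $2/m$.

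Our systems have just one input. The following lemma lets it serve $m$ channels at once. In the lemma, convolution and the $L^1$ norm refer to the normalized measure on $\T$, and $\mathcal B$ is the unit ball of real $L^\infty(\T)$.

\begin{lemma}\label{lem:carriers}
For every $m\ge2$ and $\eps>0$ there are real trigonometric polynomials $f_1,\dots,f_m$ with $\|f_j\|_1=1$ and the following property. For all $U_1,\dots,U_{m-1}\in\mathcal B$ there is one $V\in\mathcal B$ such that
\[
\|f_{j+1}*V-f_j*U_j\|_\infty\le\eps,\qquad1\le j<m.
\]
\end{lemma}

\begin{theorem}\label{thm:unbounded}
For every $0<\delta<1$ there is an integer $k(\delta)$ such that for every $N$ there is a system $M$, with gain within $\delta$ of $1$, for which:
\begin{enumerate}
\item[(a)] $M$ is mutually $\delta$-similar to a system of dimension at most $k(\delta)$;
\item[(b)] no system of dimension at most $N$ is $(1-\delta)$-bisimilar to $M$. In particular, none is an output abstraction of $M$ with error $1-\delta$.
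\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:carriers} and~\ref{app:unbounded}.

\section{Conclusion and Future Work}\label{sec:conclusion}

For stable single-input single-output systems started at rest, approximate bisimulation amounts to model reduction, up to a sign and a logarithmic factor on bounded horizons. Mutual simulation supports the same safety arguments. It can save exponentially many states on a bounded range of time scales, and arbitrarily many in general.

The two case studies are asymptotic and have large constants, so they do not yet give a practical method. It would be useful to compute small mutually similar systems for given lightly damped benchmarks. We have not determined the best dependence on $\delta$ in Theorems~\ref{thm:string} and~\ref{thm:unbounded}. We also leave open the extension to several inputs and to sets of initial states.

\appendix
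\section{Appendix: Proofs of Theorems}

We use the inequalities of Hoeffding and McDiarmid, and Gaussian concentration for Lipschitz functions, in their standard forms~\cite{blm}.

\subsection{Proof of Theorem~\ref{thm:bisim}}\label{app:bisim}

Put $a=h-g$ and $b=h+g$. Real numbers satisfy $||x|-|y||=\min(|x-y|,|x+y|)$, so Lemma~\ref{lem:test}(b) reads
\begin{equation}\label{eq:min}
\int_\R\min(|a_\mu|,|b_\mu|)\le\delta\|\mu\|.
\end{equation}
Let $\alpha,\beta>0$ and define
\[
E=\{|a|>\alpha\},\qquad F=\{|b|>\beta\},\qquad w=\min(\alpha|E|,\beta|F|).
\]
We show that $w\le13\delta$. Since $\alpha$ and $\beta$ are arbitrary, \eqref{eq:weak} then cannot fail for both signs.

Assume $w>0$. By stability, $E$ and $F$ lie in some interval $[0,T_0]$. For $T>T_0$, take independent Poisson processes $\Pi_E,\Pi_F$ on $[0,T]$ with intensities $1/|E|$ and $1/|F|$. Attach an independent standard normal variable $\xi_\tau$ to each point, and set
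\[
\mu=|E|\sum_{\tau\in\Pi_E}\xi_\tau\pt_\tau+|F|\sum_{\tau\in\Pi_F}\xi_\tau\pt_\tau .
\]
Then $\E\|\mu\|=2\kappa T$.

Fix $t\in[T_0-T,0]$. The sets $E-t$ and $F-t$ lie in $[0,T]$. With probability $(1-1/e)^2$, the process $\Pi_E$ meets $E-t$ and $\Pi_F$ meets $F-t$. Given any such configuration of points, $a_\mu(t)$ and $b_\mu(t)$ are centered normal variables with standard deviations at least $w$. Each has absolute value at most $\theta$ with probability at most $\kappa\theta/w$. The conditional mean of $\min(|a_\mu(t)|,|b_\mu(t)|)$ is therefore at least
\[
\int_0^{w/(2\kappa)}\Big(1-\frac{2\kappa\theta}{w}\Big)d\theta=\frac{w}{4\kappa}.
\]
Taking expectations in~\eqref{eq:min} gives $(T-T_0)(1-1/e)^2w/(4\kappa)\le2\kappa T\delta$. Letting $T\to\infty$,
\[
w\le\frac{16}{\pi(1-1/e)^2}\,\delta<13\,\delta.
\]

By~\eqref{eq:weak}, the left side of~\eqref{eq:strong} is at most $\int_0^K\min(t_f,13\delta/\lambda)\,d\lambda$, which is at most the right side. \qed

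\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}

Let $\lambda_j=100^j$, and for $t\ge0$ put
\[
\phi_j(t)=\lambda_je^{-\lambda_jt},\qquad Q=\sum_{j=1}^L(-1)^j\phi_j,\qquad h=e^{-t}+\frac QL,\qquad g=e^{-t}-\frac QL.
\]
Then $|h|+|g|\le100^L$ and $\int_0^1|h+g|=2(1-1/e)>1$. The intervals $[0.1/\lambda_j,10/\lambda_j]$ lie in $[0,1]$ and do not overlap, and the $j$th carries more than $0.9$ of the unit mass of $\phi_j$. Hence $\int_0^1|Q|\ge0.8L$ and $\int_0^1|h-g|>1$.

\emph{A maximal estimate.} All implied constants below are independent of $L$. Summing geometric series gives $|Q(t)|=O(1/t)$ and $|Q'(t)|=O(1/t^2)$ for $t>0$. The Fourier transform $\sum_j(-1)^j\lambda_j/(\lambda_j+\mathrm{i}\omega)$ is $O(1)$, because its terms are $O(\lambda_j/|\omega|)$ when $\lambda_j\le|\omega|$ and $(-1)^j+O(|\omega|/\lambda_j)$ otherwise. For a kernel with these three bounds, the Calder\'on--Zygmund theorem and Cotlar's inequality~\cite[Section~5.3]{grafakos} show that
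\[
Q^*v(t)=\sup_{s>0}\Big|\int_s^\infty Q(\tau)v(t-\tau)\,d\tau\Big|
\]
satisfies $\|Q^*v\|_p=O(p)\|v\|_p$ for $2\le p<\infty$. For an input $v$, define
\[
V(t)=\sup_{s\ge0}\Big|\int_0^\infty Q(s+\tau)v(t-\tau)\,d\tau\Big|.
\]
Both $\int_0^s|Q(s+\tau)|\,d\tau$ and $\int_s^\infty|Q(s+\tau)-Q(\tau)|\,d\tau$ are $O(1)$, so $V\le Q^*v+O(1)$. On an interval $J=[t_0,t_0+1]$, the values of $v$ outside $[t_0-1,t_0+1]$ contribute at most $\int_1^\infty|Q|\le1$ to $Q^*v$. Hence $\|V\|_{L^p(J)}\le c_2p$ for an absolute constant $c_2$. Take $p=2\log L$ and $\theta=1+ec_2p$. Markov's inequality gives, for every input $v$ and every unit interval $J$,
\begin{equation}\label{eq:rare}
|\{t\in J:\ V(t)>\theta-1\}|\le e^{-p}\le1/L.
\end{equation}

\emph{The relation.} Apply this to $v=(u+\hat u)/2$. The function $V$ is Lipschitz with a constant independent of $v$, so we can cut time into steps during which $V$ changes by at most $1$. Impose the following rule: on a step that begins with $V\le\theta$ we have $\hat u=u$, and on every other step $\hat u=-u$.

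In the second case $v=0$ during the step, so $V$ does not increase. Therefore $|Q*v|\le V\le\theta+1$ at all times. Also $\hat u\ne u$ only where $V>\theta-1$. By~\eqref{eq:rare},
\[
|y-\hat y|=\Big|e^{-t}*(u-\hat u)+\frac2L\,Q*v\Big|\le O(1/L)+\frac{2(\theta+1)}L=O\Big(\frac{\log L}L\Big).
\]
From any moment on, either input may be continued arbitrarily, and the rule determines the other. So the state pairs visited under the rule form a bisimulation. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We find many approximate periods of $g$, transfer them to $h$, and deduce that $h$ is close to a short Fourier sum.

\emph{Approximate periods.} Lemma~\ref{lem:test}(a) gives $\|g\|_1\le3$. For $\tau\in[0,a/2]$, the restrictions of $g(\cdot+\tau)$ to $[0,\infty)$ lie in the ball of radius $3$ of a subspace of $L^1(0,\infty)$ of dimension at most $k$. By the usual volume estimate, this ball is covered by at most $(7/\eps)^k$ closed balls of radius $\eps$. Hence there is a closed set $E\subseteq[0,a/2]$ with $|E|\ge(a/2)(\eps/7)^k$ such that
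\[
\int_0^\infty|g(t+\tau)-g(t+\tau')|\,dt\le2\eps\qquad\text{for all }\tau,\tau'\in E.
\]
Let $\chi$ be the density of $\tau-\tau'$, where $\tau,\tau'$ are independent and uniform on $E$. It is even and supported in $[-a/2,a/2]$. The measure $\mu=\chi\,dt-\pt_0$ has norm $2$ and satisfies $\int_{a/2}^\infty|g_\mu|\le2\eps$.

Apply Lemma~\ref{lem:test}(a) with $T=\infty$, and again with $T=a/2$ and the systems exchanged. Subtracting gives $\int_{a/2}^\infty|h_\mu|\le2\eps+4\delta$. Moreover $\int_{-\infty}^{a/2}|h_\mu|\le2\int_0^a|h|\le2\eps$. Thus
\begin{equation}\label{eq:almost}
\|h*\chi-h\|_{L^1(\R)}\le4\delta+4\eps.
\end{equation}

\emph{A short Fourier sum.} Put $P=b/\eps^2$ and $H(t)=\sum_{i\in\Z}h(t+iP)$. In $L^1(0,P)$ we have $\|H\|\le2$ and $\|H-h\|\le\eps$, and~\eqref{eq:almost} gives $\|H*\chi-H\|\le4\delta+4\eps$. Expand
\[
H*\chi(t)=\frac1P\sum_{l\in\Z}H_l\,\chi_l\,e^{2\pi\mathrm{i}lt/P},
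\]
where
\[
H_l=\int_0^PH(t)e^{-2\pi\mathrm{i}lt/P}dt,\qquad\chi_l=\Big|\frac1{|E|}\int_Ee^{-2\pi\mathrm{i}lt/P}dt\Big|^2.
\]
Then $|H_l|\le2$, and Parseval's identity gives $\sum_l\chi_l=W$, where $W=P/|E|$.

Let $F$ be the sum of the terms with $\chi_l\ge\eps^2/W$. It is real and has at most $W^2/\eps^2$ terms. By Cauchy--Schwarz and Parseval, the omitted part has norm at most $(4W\cdot\eps^2/W)^{1/2}=2\eps$ in $L^1(0,P)$. So in this norm $\|F\|\le4$ and $\|F-h\|\le4\delta+7\eps$.

\emph{The abstraction.} The function $g_0(t)=e^{-\eps t/b}F(t)$ is the impulse response of a system of dimension at most
\[
W^2/\eps^2\le4(b/a)^2(7/\eps)^{2k}\eps^{-6}\le(b/a)^2(7/\eps)^{2k+6}.
\]
Its error satisfies
\[
\|h-g_0\|_1\le\int_0^P|F-h|+\int_0^P(1-e^{-\eps t/b})|h|+\int_P^\infty|h|+4\sum_{i\ge1}e^{-i/\eps}.
\]
The four terms are at most $4\delta+7\eps$, $3\eps$, $\eps$ and $4\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:aim}}\label{app:aim}

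Define a trigonometric polynomial of degree at most $n$ in $\tau$ by
\[
z_t(\tau)=\int_0^te^{s-t}\big(f(\tau-s)u(s)-q(\tau-s)\hat u(s)\big)\,ds.
\]
Then $y(t)-\hat y(t)=z_t(t)$. Norms in this proof refer to the normalized measure on $\T$. If $z$ has degree at most $n$, then $z^{p/2}$ has at most $np+1$ Fourier coefficients. Cauchy--Schwarz applied to them gives
\begin{equation}\label{eq:nik}
\|z\|_\infty\le(np+1)^{1/p}\|z\|_p\le5\|z\|_p.
\end{equation}

At a time $t=i\Delta$, put $z=z_t$ and $Z=\|z\|_p$. Let $d\mu=(z/Z)^{p-1}d\tau/2\pi$, or $\mu=0$ if $Z=0$. H\"older's inequality gives $\|\mu\|\le1$. We use the causal rule
\[
\hat u(s)=\sgn q_\mu(-s),\qquad t\le s<t+\Delta.
\]
Write $z_{t+\Delta}=e^{-\Delta}z+v$, so that $\|v\|_\infty\le2K\Delta$. Replacing the exponential weight in $v$ by $1$ changes $v$ by at most $2K\Delta^2$. The hypothesis then gives
\[
\int v\,d\mu\le\int_t^{t+\Delta}\big(|f_\mu(-s)|-|q_\mu(-s)|\big)\,ds+2K\Delta^2\le3\eta\Delta.
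\]
The second derivative of $\|\cdot\|_p^2$ in the direction $v$ is at most $2(p-1)\|v\|_p^2$. Hence
\begin{align*}
\|z_{t+\Delta}\|_p^2&\le e^{-2\Delta}Z^2+2e^{-\Delta}Z\int v\,d\mu+(p-1)\|v\|_p^2\\
&\le(1-\Delta)Z^2+6\eta\Delta Z+4\eta^2\Delta.
\end{align*}
If $Z\le7\eta$, the last line is at most $49\eta^2$. Since $z_0=0$, we get $\|z_{i\Delta}\|_p\le7\eta$ for all $i\ge0$. By~\eqref{eq:nik}, $\|z_t\|_\infty\le35\eta+2K\Delta\le37\eta$ for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:string}}\label{app:string}

Put $\eta=\delta/50$, $K=\log n$ and $\Delta=2\pi/\lceil n^{1/4}\rceil$. Throughout, $I$ ranges over the intervals $[i\Delta,(i+1)\Delta]$, of which there are $\lceil n^{1/4}\rceil$ modulo $2\pi$, and $\mu$ ranges over measures on $\T$ with $\|\mu\|\le1$. Define
\[
\tilde\mu(j)=\int e^{\mathrm{i}j\tau}d\mu(\tau),\qquad\sigma(\mu)=\Big(\frac1n\sum_{j=1}^n|\tilde\mu(j)|^2\Big)^{1/2}.
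\]
The functional $\sigma$ is a seminorm on measures.

\emph{Step 1: local averages of the string.} We claim that, with probability tending to $1$, we have $\|f\|_\infty\le K$ and
\begin{equation}\label{eq:lawf}
\big|\avg_I|f_\mu|-\kappa\sigma(\mu)\big|\le\eta/2\qquad\text{for all }I\text{ and }\mu.
\end{equation}
Let $G$ be a grid of $n^2$ equally spaced points of $\T$. Each $f(t)$ is standard normal, so a union bound over $G$ and Bernstein's inequality $\|f'\|_\infty\le n\|f\|_\infty$ give the first claim.

For fixed $I$ and $\mu$, the variable $\avg_I|f_\mu|$ has mean $\kappa\sigma(\mu)$. Since $\int_0^{2\pi}f_\mu^2\le(\pi/n)\sum_j(\xi_j^2+\xi_j'^2)$, it is a Lipschitz function of $(\xi,\xi')$ with constant $\sqrt{\pi/(n\Delta)}$. So it differs from its mean by more than $\eta/4$ with probability at most $2\exp(-\eta^2n\Delta/(32\pi))$.

Let $r=\lceil\log^4n\rceil$, and let $\mathcal N$ consist of the measures $r^{-1}\sum_{i=1}^rs_i\pt_{\tau_i}$ with $s_i\in\{0,\pm1\}$ and $\tau_i\in G$. There are at most $(3n^2)^r=\exp(O(\log^5n))$ of them. With probability tending to $1$, the deviation is thus at most $\eta/4$ for all $I$ and all members of $\mathcal N$.

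Now fix such an $f$ with $\|f\|_\infty\le K$, and take any $I$ and $\mu$. The measure $\mu$ is the mean of a random atom $s\pt_\tau$ with $s\in\{0,\pm1\}$. The average $\mu'$ of $r$ independent copies satisfies
\[
\E\big[\avg_I|f_{\mu-\mu'}|+\sigma(\mu-\mu')\big]\le(K+1)/\sqrt r,
\]
by a computation of variances. Choose a realization obeying this bound and move its atoms to the nearest points of $G$. This adds at most $\pi(K+1)/n$. Both errors tend to $0$, which proves~\eqref{eq:lawf}.

\emph{Step 2: the small system.} Let $k=\lceil24(4/\eta)^4\log n\rceil$. For large $n$ there are $\omega_1,\dots,\omega_k\in\{1,\dots,n\}$ such that
\begin{gather}
\sup_t\Big|\frac1k\sum_{l=1}^k\cos\omega_lt-\frac1n\sum_{j=1}^n\cos jt\Big|\le(\eta/4)^2,\label{eq:cov}\\
\Big|\sum_l\nu_l\omega_l\Big|\ge\sqrt n\qquad\text{for all }\nu\in\Z^k\text{ with }0<\|\nu\|_1\le\sqrt{\log n}.\label{eq:nonres}
\end{gather}
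To see this, draw the $\omega_l$ independently and uniformly. At each point of $G$, the difference in~\eqref{eq:cov} exceeds $(\eta/4)^2/2$ with probability at most $2n^{-3}$, by Hoeffding's inequality. The difference is also $2n$-Lipschitz in $t$. In~\eqref{eq:nonres} there are at most $(2k+1)^{\sqrt{\log n}}=n^{o(1)}$ vectors $\nu$, and each fails with probability at most $(2\sqrt n+1)/n$. So both conditions hold with probability tending to $1$.

Fix such frequencies. Let $\hat M$ be the $2k$-dimensional system with impulse response $\kappa^{-1}e^{-t}q(t)$, where
\[
q(t)=\sqrt{2/k}\,\sum_{l=1}^k\cos\omega_lt.
\]
Put $\hat\sigma(\mu)^2=k^{-1}\sum_l|\tilde\mu(\omega_l)|^2$. Integrating~\eqref{eq:cov} at $t=\tau-\tau'$ against $d\mu(\tau)\,d\mu(\tau')$ gives $|\hat\sigma(\mu)^2-\sigma(\mu)^2|\le(\eta/4)^2$. Hence $|\hat\sigma(\mu)-\sigma(\mu)|\le\eta/4$.

Let $X=\sqrt{2/k}\sum_l|\tilde\mu(\omega_l)|\cos\theta_l$, with independent uniform phases $\theta_l$. Fix an integer $d\ge1$ and expand $q_\mu^d$ into exponentials with frequencies $\sum_l\nu_l\omega_l$, where $\|\nu\|_1\le d$. The terms with $\nu=0$ sum to $\E X^d$. By~\eqref{eq:nonres}, for large $n$,
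\[
\big|\avg_Iq_\mu^d-\E X^d\big|\le(2k)^{d/2}\,\frac{2}{\sqrt n\,\Delta}\longrightarrow0.
\]
The variable $X$ has mean $0$ and variance $\hat\sigma(\mu)^2\le1$, and its cumulant of order $d\ge3$ is $O_d(k^{1-d/2})$.

Take any sequence $(n,I,\mu)$ with $n\to\infty$ along which $\hat\sigma(\mu)$ converges to some $\sigma_*$. All moments of $q_\mu$ on $I$ then converge to those of the centered normal law with variance $\sigma_*^2$. By the method of moments and uniform integrability, $\avg_I|q_\mu|\to\kappa\sigma_*$. Since $\hat\sigma(\mu)$ is bounded, it follows that $\avg_I|q_\mu|-\kappa\hat\sigma(\mu)\to0$ uniformly in $I$ and $\mu$. Thus $q$ also satisfies~\eqref{eq:lawf} for large $n$.

For large $n$ we also have $\|q\|_\infty\le\sqrt{2k}\le K$ and $\Delta\le\eta^2/(pK^2)$. So Lemma~\ref{lem:aim} applies in both directions, and gives precision $37\eta/\kappa<\delta$. Estimate~\eqref{eq:lawf} with $\mu=\pt_0$ shows that the gain is within $\eta/(2\kappa)+O(\Delta)$ of $1$. This proves (a).

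\emph{Step 3: the lower bound.} We use Warren's theorem in the following form~\cite{warren,pollack}: $N$ real polynomials of degree at most $d$ in $v\le N$ variables have at most $(8edN/v)^v$ sign patterns in $\{-,0,+\}^N$.

Let $\eps_0=10^{-5}$, $c_0=\eps_0^2/6$ and $k_0=\lfloor c_0n/\log n\rfloor$. Write the impulse response of an arbitrary system of dimension at most $k_0$ as $g(t)=\kappa^{-1}e^{-t}\gamma(t)$. Fix $\tau\in[0,2\pi/n)$ and $\theta\in[-4,4]$, and put $t_l=\tau+2\pi l/n$ for $0\le l<n$.

By the Cayley--Hamilton theorem, the numbers $\gamma(t_l)$ obey a linear recurrence of order $k_0$. They are therefore fixed polynomials, of degree at most $n$, in the $2k_0$ coefficients and initial values of the recurrence. So as the system varies, the vector $(\mathbf 1_{\gamma(t_l)>\theta})_l$ takes at most $n^{6k_0}\le e^{\eps_0^2n}$ values, for large $n$.

The covariance of $f$ at lag $t$ is $n^{-1}\sum_j\cos jt$, so the $f(t_l)$ are independent standard normal variables. Let $\Phi$ be their distribution function. For a fixed vector $(b_l)\in\{0,1\}^n$, the inequality
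\begin{equation}\label{eq:pattern}
\frac1n\sum_le^{-t_l}\big|\mathbf 1_{f(t_l)>\theta}-b_l\big|\ge\frac{\Phi(-|\theta|)}n\sum_le^{-t_l}-\eps_0
\end{equation}
fails with probability at most $e^{-2\eps_0^2n}$, by Hoeffding's inequality. Call $(\tau,\theta)$ bad if~\eqref{eq:pattern} fails for one of the vectors counted above. Each pair is bad with probability at most $e^{-\eps_0^2n}$. By Fubini's theorem and Markov's inequality, with probability tending to $1$ the bad pairs fill at most a fraction $\eps_0$ of $[0,2\pi/n)\times[-4,4]$.

On this event, integrate~\eqref{eq:pattern} over $\tau$ and $\theta$, and use $\int_{-4}^4|\mathbf 1_{f>\theta}-\mathbf 1_{\gamma>\theta}|\,d\theta\le\min(|f-\gamma|,8)$. For all systems of dimension at most $k_0$ at once,
\[
\int_0^{2\pi}e^{-t}\min(|f-\gamma|,8)\,dt\ge(1-e^{-2\pi})\int_{-4}^4\Phi(-|\theta|)\,d\theta-32\pi\eps_0>0.99\,\kappa.
\]
The last step uses $\int_{-4}^4\Phi(-|\theta|)\,d\theta>\kappa-10^{-4}$. Since $8/\kappa<11$, we obtain
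\[
\int_0^{2\pi}\min(|h-g|,11)\,dt>0.99,
\]
and the same holds for $-g$. This excludes an output abstraction with error $0.99$. It also excludes $0.01$-bisimilarity, because the right side of~\eqref{eq:strong} would be $0.13\,(1+\log(22\pi/0.13))<0.95$. \qed

\subsection{Proof of Lemma~\ref{lem:carriers}}\label{app:carriers}

For measures $\mu=(\mu_1,\dots,\mu_{m-1})$ on $\T$ with $\sum_j\|\mu_j\|\le1$, put
\[
D(\mu)=\sum_{j<m}\big\|(f_j)_{\mu_j}\big\|_1-\Big\|\sum_{j<m}(f_{j+1})_{\mu_j}\Big\|_1.
\]
By the Hahn--Banach theorem, the uniform distance from $(f_j*U_j)_{j<m}$ to the convex set $\{(f_{j+1}*V)_{j<m}:V\in\mathcal B\}$ is at most $\sup_\mu D(\mu)$. So it suffices to make this supremum smaller than $\eps$.

Changing each $f_j$ by at most $\eta$ in $L^1$ changes $D$ by at most $2\eta$. It is therefore enough to find step functions for which $\sup_\mu D(\mu)$ and the numbers $|\|f_j\|_1-1|$ are arbitrarily small. We can then approximate them by trigonometric polynomials and normalize.

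We take the $f_j$ constant on $P$ equal arcs and regard them as functions on $\Z/P\Z$. Write $t=\theta+2\pi i/P$ with $0\le\theta<2\pi/P$, and push the measures forward by $\tau\mapsto\lfloor P(\theta+\tau)/2\pi\rfloor$. This expresses $D(\mu)$ as an average over $\theta$ of the same quantity on $\Z/P\Z$. So we may work on $\Z/P\Z$.

\emph{The mean.} Fix a small $w>0$ and put $K=we^{1/w-1}$. Let $X$ be a symmetric random variable with $|X|\le K$ and $\Pr(|X|>\lambda)=\min(1,w/\lambda)$ for $0<\lambda<K$. Then $\E|X|=1$. Let the $mP$ values $f_j(i)$ be independent copies of $X$.

Put $\Psi(a)=\E\,|aX|\mathbf 1_{|aX|>1}$. We claim that for independent copies $X_i$ and real $a_i$ with $\sum|a_i|\le1$,
\begin{equation}\label{eq:additive}
\Big|\E\Big|\sum_ia_iX_i\Big|-\sum_i\Psi(a_i)\Big|\le\sqrt{2w}+w.
\end{equation}
Split $a_iX_i$ into a small part, where $|a_iX_i|\le1$, and a large part. The small part is centered, with variance at most $\int_0^12\lambda\cdot(w|a_i|/\lambda)\,d\lambda=2w|a_i|$. So the sum of the small parts has mean absolute value at most $\sqrt{2w}$. For each $i$, all large parts other than the $i$th vanish with probability at least $1-w$. So the mean absolute value of the sum of the large parts lies between $(1-w)\sum\Psi(a_i)$ and $\sum\Psi(a_i)$. Since $\sum\Psi(a_i)\le1$, this proves~\eqref{eq:additive}.

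Apply~\eqref{eq:additive} to each of the $m$ norms in $D(\mu)$. The terms involving $\Psi$ cancel, and we get $\E D(\mu)\le m(\sqrt{2w}+w)$.

\emph{Uniformity in $\mu$.} Changing one value $f_j(i)$ changes $D(\mu)$ by at most $4K/P$. McDiarmid's inequality gives
\[
\Pr\big(D(\mu)>\E D(\mu)+w\big)\le\exp\big(-w^2P/(8mK^2)\big).
\]
Regard $\mu$ as one measure on $\{1,\dots,m-1\}\times\Z/P\Z$. Sampling as in Step~1 of Appendix~\ref{app:string} replaces it by an average of $r$ atoms with weights in $\{0,\pm1\}$, and changes $D$ by at most $mK/\sqrt r$. There are at most $(3mP)^r$ such averages. Fix $r$ with $mK/\sqrt r\le w$ and let $P\to\infty$. With probability tending to $1$,
\[
\sup_\mu D(\mu)\le m(\sqrt{2w}+w)+2w,
\]
and $|\|f_j\|_1-1|\le w$ for all $j$ by the law of large numbers. Since $w$ can be arbitrarily small, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

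Take $f_1,\dots,f_m$ from Lemma~\ref{lem:carriers} with $m=\lceil8/\delta\rceil$ and $\eps=\delta/8$. Let $d$ bound their degrees, and put $k(\delta)=m(2d+1)$.

Let $\phi$ be a probability density that is the impulse response of a system. For parameters $\Lambda>3$ and $\nu>0$, let $M^\phi$ be a minimal system with impulse response
\[
h^\phi(t)=\frac1m\sum_{j=1}^m\phi_j(t)\,f_j(\nu t),\qquad\phi_j(t)=\Lambda^j\phi(\Lambda^jt).
\]

\emph{Step 1: simulation.} We show that for any two such densities $\phi$ and $\psi$, the system $M^\psi$ $\delta$-simulates $M^\phi$, provided that first $\Lambda$ and then $\nu$ are chosen large enough.

Let $\Delta=2\pi/\nu$. Cut an input $u$ of $M^\phi$ into periods by setting $u^i(\theta)=u(i\Delta+\theta/\nu)$ for $0\le\theta<2\pi$. Thus $u^i\in\mathcal B$, and $u^i=0$ for $i<0$. Define
\[
U_j(t)=\int_\R\phi_j(t-s)\,u^{\lfloor s/\Delta\rfloor-1}\,ds\ \in\ \mathcal B.
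\]
This convex combination depends only on periods completed by time $t$. Let $\TV(\phi)$ be the total variation of the function $\phi$ on $\R$. Then
\begin{equation}\label{eq:slow}
\|U_j(t)-U_j(t')\|_\infty\le\Lambda^j\,\TV(\phi)\,|t-t'|.
\end{equation}

We have $(f_j*u^i)(\nu t)=\Delta^{-1}\int_{i\Delta}^{(i+1)\Delta}f_j(\nu t-\nu s)u(s)\,ds$. So $(f_j*U_j(t))(\nu t)$ is obtained from $\int\phi_j(t-s)f_j(\nu t-\nu s)u(s)\,ds$ by replacing $\phi_j(t-\cdot)$, on each period, by its average over the next period. The resulting error is at most $2\Delta\|f_j\|_\infty\Lambda^j\TV(\phi)$. Hence, uniformly in $t$ and $u$,
\begin{equation}\label{eq:avg}
y(t)=\frac1m\sum_{j=1}^m\big(f_j*U_j(t)\big)(\nu t)+O(\Delta).
\end{equation}
Here and below, the constants in $O(\Delta)$ depend on $\phi,\psi,\Lambda$ and the $f_j$, but not on $\nu$. The same formula holds for $\hat y$, with $\hat U_j$ defined from $\psi$ and $\hat u$.

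At each time $i\Delta\ge0$, use Lemma~\ref{lem:carriers} to choose the next period $\hat u^i\in\mathcal B$ such that
\[
\|f_{j+1}*\hat u^i-f_j*U_j(i\Delta)\|_\infty\le\eps,\qquad1\le j<m.
\]
This rule is causal. The inequality also holds for $i<0$, where both terms vanish. By~\eqref{eq:slow}, for all $s\le t$,
\[
\big\|f_{j+1}*\hat u^{\lfloor s/\Delta\rfloor-1}-f_j*U_j(t)\big\|_\infty\le\eps+\Lambda^j\,\TV(\phi)\,(t-s+2\Delta).
\]
Integrating against $\psi_{j+1}(t-s)\,ds$ gives
\[
\big\|f_{j+1}*\hat U_{j+1}(t)-f_j*U_j(t)\big\|_\infty\le\eps+\frac{c_3}{\Lambda}+O(\Delta),\qquad c_3=\TV(\phi)\int_0^\infty s\psi(s)\,ds.
\]
In~\eqref{eq:avg}, this matches every term except $j=m$ for $y$ and $j=1$ for $\hat y$. Each of those contributes at most $1/m$. Therefore
\[
|y(t)-\hat y(t)|\le\frac2m+\eps+\frac{c_3}\Lambda+O(\Delta),
\]
which is at most $\delta$ when $\Lambda$ and then $\nu$ are large.

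\emph{Step 2: the two systems.} Given $N\ge1$, choose $0<\rho<1/2$ such that
\[
3Nm\log\frac{1+\rho}{1-\rho}\le\eps.
\]
Let $\phi(t)=r^rt^{r-1}e^{-rt}/(r-1)!$, the impulse response of a chain of $r$ equal lags. This density has mean $1$ and variance $1/r$. Take $r$ so large that $[1-\rho,1+\rho]$ carries mass at least $1-\eps$. Let $\psi(t)=e^{-t}$.

By Step~1 in both directions, $M=M^\phi$ and $M^\psi$ are mutually $\delta$-similar for a suitable $\Lambda$ and all large $\nu$. The dimension of $M^\psi$ is at most $k(\delta)$. This proves (a).

\emph{Step 3: the lower bound.} Write $h=h^\phi$, and let $J$ be the union of the disjoint intervals $J_j=\Lambda^{-j}[1-\rho,1+\rho]$. The periodic function $|f_j|$ has mean $1$, so $\int_E\phi_j(t)|f_j(\nu t)|\,dt\to\int_E\phi_j$ as $\nu\to\infty$, for every fixed measurable set $E$. Apply this to $J_j$ and to its complement. For large $\nu$, the triangle inequality gives
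\[
\|h\|_1\le1+\eps,\qquad\int_J|h|\ge1-3\eps.
\]
In particular the gain is within $\delta$ of $1$.

Suppose that a system of dimension at most $N$, with impulse response $g$, is $(1-\delta)$-bisimilar to $M$. Lemma~\ref{lem:test}(b) with $\mu=\pt_0$ gives $\int\big||h|-|g|\big|\le1-\delta$, so $\|g\|_1\le3$. The Hankel operator with kernel $g(s+s')$ on $L^2(0,\infty)$ has rank at most $N$ and norm at most $3$. Its singular value decomposition reads $g(s+s')=\sum_i\sigma_iv_i(s)w_i(s')$, with continuous $v_i,w_i$ of unit norm. Integrating along $s+s'=t$ and applying Cauchy--Schwarz gives
\[
t\,|g(t)|\le\sum_i\sigma_i\le3N.
\]
By the choice of $\rho$, $\int_J|g|\le\eps$. Hence $\int\big||h|-|g|\big|\ge1-4\eps>1-\delta$, a contradiction. This proves (b). \qed

\end{document}
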